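\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={15cm,24cm},centering]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ls}{\leqslant}
\newcommand{\gs}{\geqslant}
\newcommand{\p}{\partial}
\newcommand{\ep}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\fm}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}

\title{Local string stability of feedforward boundary control\\ for cascades of 2$\times$2 nonlinear hyperbolic systems\\ with application to Saint-Venant equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

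\begin{document}
\maketitle

\begin{abstract}
\noindent The ideal feedforward controller of Bastin, Coron and Hayat shields the downstream density of a $2\times2$ hyperbolic system from a measured upstream disturbance. Its stability was proved for the linearized dynamics and, in a cascade of pools, with constants that deteriorate with the number of pools. We study the nonlinear dynamics near a subcritical steady state, assuming that the linearized pool and controller are exponentially stable. For one pool and small $C^1$ data, the disturbance is rejected at an exponential rate. Our main result concerns cascades built from finitely many types of pools whose flow transfer functions satisfy $|G(\ii\omega)|^2\ls1-\sigma\omega^2/(1+\omega^2)$ with $\sigma>0$. For small and sufficiently smooth data, we prove sup-norm estimates in which the admissible size of the data, the gain and the decay rate are all independent of the number of pools. The disturbance need not decay, and every pool may be perturbed initially. If $|G(\ii\omega)|>1$ at some frequency, no control law achieving exact regulation satisfies such an estimate. For horizontal Saint-Venant channels at small Froude number, the two cases are separated by an explicit asymptotic friction threshold.
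\end{abstract}

\section{Introduction}

A feedforward controller uses the measurement of a disturbance to act before the output is affected. When the system conserves mass, the disturbance is passed on rather than destroyed. In a river divided into pools, each gate holds its water level by releasing a varying flow, and this flow disturbs the next pool. A basic requirement, known as string stability, is that the perturbations remain small however many pools they cross.

Bastin, Coron and Hayat \cite{BCH} constructed a causal feedforward controller for a general class of $2\times2$ hyperbolic systems. It cancels the disturbance exactly when the controller and the physical system start from the same state. For other initial states, they proved $L^2$ stability of the \textit{linearized} dynamics, assuming the existence of a diagonal quadratic Lyapunov function \cite[Theorems 2 and 3]{BCH}. They left the nonlinear analysis open. For a cascade of $n$ pools, their estimate is again linear and uses geometrically decreasing weights, so that its constants grow exponentially with $n$. Their simulations show that flow oscillations can indeed be amplified from pool to pool.

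In this paper we prove, for the same controller and for small smooth data, a stability theorem which is \textbf{nonlinear} and \textbf{uniform in the number of pools}. It requires the linear stability of each pool and controller, and a condition on the transfer function $G$ from inflow to outflow. This condition is a strict form of the inequality $|G(\ii\omega)|\ls1$, which we show to be necessary.

For a single pool, nonlinear results of a related kind are known. Input-to-state stability in $C^1$ is proved in \cite{BCHiss} under boundary conditions and an interior differential inequality. Small bounded solutions are constructed in \cite{KRT} under dissipativity conditions. For the Saint-Venant equations, Hayat \cite{Hay} stabilizes the trajectory generated by the ideal controller with a PI feedback, for slowly varying inflows which may have a large amplitude. These works do not address uniformity along a cascade. The propagation of transients along controlled channels has been studied with linear models \cite{LCW,SC13}. The closest result we know is \cite{SC15}, which gives length-independent bounds for linear heterogeneous cascades with finite-energy inputs and square-summable initial conditions.

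The classical nonlinear theory of string stability \cite{SH} relies on a weak coupling, which makes each stage a strict contraction. This is impossible here, because conservation of mass forces $G(0)=1$. Nothing then prevents, a priori, the quadratic terms from accumulating along the cascade. Nor is there a maximum principle, since waves are reflected with a change of sign. Our proof regards the index of the pool as a time variable and combines three ideas from other fields. The frequency condition is the diffusive case of Thom\'ee's condition for linear difference schemes \cite{Tho}. We propagate a concave modulus of continuity by doubling the variables, a method going back to Kruzhkov (see \cite{AC,KNV}). Finally, we replace the maximum principle normally needed in that method by a Lyapunov function with an exponential weight of Cole--Hopf type. The Cole--Hopf transform is used for non-decaying perturbations of wave trains in \cite{dR}.

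The control problem is stated in Section 2. Section 3 examines the linearized system in the frequency domain, with an explicit example. Section 4 treats one nonlinear pool (Theorem \ref{th1}). Section 5 contains the main result (Theorem \ref{th2}) and its converse (Theorem \ref{th3}). The application to navigable rivers is given in Section 6.

\section{The control problem}

We call \textit{pool} a system of the form
\begin{gather}
H_t+Q_x=0,\qquad Q_t+(f(x,H,Q))_x+g(x,H,Q)=0,\qquad t\gs0,\ x\in[0,L],\label{pde}\\
\alpha(H(t,0),Q(t,0))=D(t),\qquad \beta(H(t,L),Q(t,L))=U(t),\label{bc}
\end{gather}
where $f,g,\alpha,\beta$ are $C^\infty$, $D$ is the measured disturbance and $U$ is the control. The output $H(t,L)$ must be kept at a set point $H_L^*$. The controller of \cite{BCH} is a second solution $(\widehat H,\widehat Q)$ of \eqref{pde}, with
\begin{equation}\label{ctrl}
\alpha(\widehat H(t,0),\widehat Q(t,0))=D(t),\qquad \widehat H(t,L)=H_L^*,\qquad U(t)=\beta(H_L^*,\widehat Q(t,L)).
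\end{equation}

Let $(H^*(x),Q^*)$ be a steady state with $H^*(L)=H^*_L$, corresponding to $D=D^*$. We assume that it is subcritical, that is, $\p_Hf>0$ along it. The deviations $z=(h,q)^T=(H-H^*,Q-Q^*)^T$ and $\hat z=(\widehat H-H^*,\widehat Q-Q^*)^T$ both solve a system
\begin{equation}\label{ql}
z_t+A(x,z)z_x+B(x,z)=0,\qquad B(x,0)=0.
\end{equation}
Set $A_0=A(x,0)$ and $B_0=\p_zB(x,0)$. The eigenvalues of $A_0$ are $\lambda_1(x)>0>-\lambda_2(x)$. Let $(\alpha_h,\alpha_q)$ and $(\beta_h,\beta_q)$ be the gradients of $\alpha$ and $\beta$ at the steady state, and consider
\begin{equation}\label{lin}
y_t+A_0y_x+B_0y=0,\qquad l_0\,y(t,0)=d_0(t),\qquad l_L\,y(t,L)=d_L(t),
\end{equation}
with $l_0=(\alpha_h,\alpha_q)$. Our standing assumption is the following.
\begin{itemize}
\item[(A)] We have $\alpha_h+\lambda_1(0)\alpha_q\ne0$ and $\beta_h-\lambda_2(L)\beta_q\neq0$. With $d_0=d_L=0$, the system \eqref{lin} is $L^2$-exponentially stable both for $l_L=(\beta_h,\beta_q)$ and for $l_L=(1,0)$.
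\end{itemize}
The Lyapunov conditions (a1), (a2), (a3), (b) of \cite{BCH} imply (A), by Theorems 2 and 3 of that paper.

A \textit{cascade} consists of $n$ pools, indexed by $j$, each with its own controller \eqref{ctrl}. The data $(L,f,g,\beta,H^*)$ of each pool are taken from a fixed finite list, in any order and with repetitions. The steady flow $Q^*$ is common to all of them. As in \cite[Section 6]{BCH}, the disturbance of a pool is the flow through the preceding gate:
\[
\alpha(H,Q)=Q,\qquad D_1=D,\qquad D_{j+1}(t)=Q_j(t,L_j).
\]
We write $u_0=D-Q^*$ and $u_j=q_j(\cdot,L_j)$.

The $C^k([0,L])$ norm is denoted by $|\cdot|_k$, with $|\cdot|=|\cdot|_0$. For a function of time, $\|u\|_k$ is the largest of the sup norms of $u,\dots,u^{(k)}$. Data of class $C^k$ are always assumed to satisfy the compatibility conditions of order $k$ at $t=0$. We use the classical well-posedness theory \cite{LY,Wan}: small $C^1$ data give a unique $C^1$ solution, which continues as long as its $C^1$ norm stays small, and which is $C^k$ if the data are. It is applied successively to the first controller, the first pool, the second controller, and so on.

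\section{A preliminary linear analysis}

\subsection{The flow transfer function}

In the Riemann coordinates
\[
\xi=Ny,\qquad N=\begin{pmatrix}\lambda_2&1\\-\lambda_1&1\end{pmatrix},
\]
the system \eqref{lin} becomes $\xi_t+\operatorname{diag}(\lambda_1,-\lambda_2)\xi_x+\gamma(x)\xi=0$ for a smooth matrix $\gamma$, with boundary conditions
\begin{equation}\label{refl}
\xi_1(t,0)=\varrho_0\xi_2(t,0)+c_0d_0(t),\qquad \xi_2(t,L)=\varrho_L\xi_1(t,L)+c_Ld_L(t).
\end{equation}
We define the travel times, the attenuations and the loop gain by
\[
T_i=\int_0^L\frac{dx}{\lambda_i},\qquad e_i=\exp\Big(-\int_0^L\frac{\gamma_{ii}}{\lambda_i}\,dx\Big),\qquad \varrho=\varrho_0\varrho_Le_1e_2 .
\]
After a Laplace transform, a change of unknown $I+O(1/|s|)$ reduces the off-diagonal terms to $O(1/|s|)$. In any vertical strip, the transition matrix from $0$ to $L$ is therefore $\operatorname{diag}(e_1e^{-sT_1},e_2^{-1}e^{sT_2})+O(1/|s|)$. The eigenvalues of \eqref{lin} are thus the zeros of an entire function of the form $1-\varrho e^{-s(T_1+T_2)}+O(1/|s|)$. If $\varrho\ne0$, Rouch\'e's theorem gives eigenvalues whose real parts tend to $\ln|\varrho|/(T_1+T_2)$. Hence (A) implies $|\varrho|<1$ for both choices of $l_L$.

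Now take $l_0=(0,1)$, $l_L=(1,0)$ and $d_L=0$. This is the \textit{linearized controller} of a pool in a cascade. Let $G$ be its transfer function from $d_0$ to $y_2(\cdot,L)$. Conservation of mass gives $G(0)=1$. Here $\varrho_0=-\lambda_2(0)/\lambda_1(0)$, $c_0=1-\varrho_0$, $\varrho_L=1$ and $y_2(\cdot,L)=\xi_1(\cdot,L)$. On the imaginary axis we obtain
\begin{equation}\label{hf}
G(s)=\frac{c_0e_1e^{-sT_1}}{1-\varrho e^{-s(T_1+T_2)}}+O(1/|s|),\qquad
\theta_\infty:=\limsup_{\omega\to\infty}|G(\ii\omega)|=\frac{c_0e_1}{1-|\varrho|}.
\end{equation}
Our string stability condition is:
\begin{itemize}
\item[(S)] There is $\sigma>0$ such that $|G(\ii\omega)|^2\ls1-\sigma\dfrac{\omega^2}{1+\omega^2}$ for all $\omega\in\real$.
\end{itemize}
Equivalently, $|G(\ii\omega)|<1$ for $\omega\ne0$, $\theta_\infty<1$, and $G''(0)-G'(0)^2>0$. This last number is the value of $(1-|G(\ii\omega)|^2)/\omega^2$ at $\omega=0$, so it is at least $\sigma$.

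\subsection{A simple example}\label{example}

For the system $h_t+q_x=0$, $q_t+h_x+Rq=0$ on $[0,1]$, with $R>0$, we find
\[
G(s)=\frac1{\cosh\sqrt{s^2+Rs}},\qquad G''(0)-G'(0)^2=\frac{R^2}6-1,\qquad \theta_\infty=\frac1{\sinh(R/2)}.
\]
If $R<\sqrt6$, then $|G|>1$ at low frequencies. Let us check that (S) holds if $R>\sqrt6$. Clearly $\theta_\infty<1$. For $\omega>0$, write $\sqrt{-\omega^2+\ii R\omega}=X+\ii Y$. Then $0<X<Y$, $X^{-2}=Y^{-2}+4/R^2$ and $|G|^{-2}=1+\sinh^2X-\sin^2Y$. This exceeds $1$ if $X\gs1$. If $X<1$, then $Y<\sqrt3$, and the Taylor series of $\sinh^2X$ and $Y^2/\sin^2Y$ give
\[
\frac1{\sinh^2X}\ls\frac1{X^2}-\frac13+\frac{X^2}{15}<\frac1{Y^2}+\frac13+\frac{Y^2}{15}\ls\frac1{\sin^2Y}.
\]
So $|G|<1$ in this case too.

\section{The nonlinear case for a single pool}

For $\mu>0$, we use a fading-memory norm and a low-pass filter:
\[
\fm{F}(t)=\sup_{a\gs0}e^{-\mu a}|F(t-a)|,\qquad JF(t)=\int_0^\infty e^{-a}F(t-a)\,da .
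\]
In this section, functions are extended by zero for $t<0$.

\subsection{A robust estimate in the sup norm}

The next lemma rests on the classical observation that the coupling between the two wave families is of lower order (see \cite{NRL}).

\begin{lemma}\label{lem1}
Let $(l_0,l_L)$ be one of the two pairs in (A). For every sufficiently small $\mu>0$ there are $\ep_0,C>0$, independent of $T$, with the following property. Let $y\in C^1([0,T]\times[0,L])$ solve
\[
y_t+\tilde A(t,x)y_x+B_0y=F,\qquad \|\tilde A-A_0\|_{C^1([0,T]\times[0,L])}\ls\ep_0 .
\]
Set $d_0=l_0y(\cdot,0)$, $d_L=l_Ly(\cdot,L)$ and $E_0=e^{-\mu t}|y(0)|+\fm F+\fm{d_L}$. Then
\begin{equation}\label{iss}
\fm y\ls C(\fm{d_0}+E_0).
\end{equation}
If $l_0=(0,1)$, $l_L=(1,0)$, and $\theta>\theta_\infty$ is fixed before $\mu$, then also
\begin{equation}\label{gain}
\fm{y_2(\cdot,L)}\ls\theta\fm{d_0}+C(\fm{Jd_0}+E_0).
\end{equation}
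\end{lemma}

\begin{proof}
Let $\bar y=Jy$ and $E=\ep_0\fm y+E_0$. If $Z(t,x)$ is a $C^1$ matrix, substituting $y_x=\tilde A^{-1}(F-B_0y-y_t)$ and integrating by parts in time gives $|J(Zy_x)|\ls C\|Z\|_{C^1}(\fm y+\fm F)$. With $Z=I$ and $Z=\tilde A-A_0$ we get
\[
|\bar y_x|\ls C(\fm y+\fm F),\qquad \bar y_t+A_0\bar y_x+B_0\bar y=O(E),\qquad \bar y(0)=0.
\]
Choose a time step over which the free evolution \eqref{lin} halves the $L^2$ norm. Over one step, the response to the source and boundary inputs is bounded by a constant times their sup norms. Summing over the steps gives, for small $\mu$, $\|\bar y(t)\|_{L^2}\ls C(\fm{Jd_0}+E)$. By interpolation, for every $\eta>0$,
\begin{equation}\label{low}
E_1:=E+\fm{\bar y}\ls(\eta+C_\eta\ep_0)\fm y+C_\eta(\fm{Jd_0}+E_0).
\end{equation}

Let $\tilde N=N+O(\ep_0)$ in $C^1$ diagonalize $\tilde A$, with eigenvalues $\tilde\lambda_1,-\tilde\lambda_2$. Put $\xi=\tilde Ny$ and $\bar\xi=N\bar y$. Since $\bar y_t=y-\bar y$, both $\p_t\bar\xi_2$ and $\lambda_2\p_x\bar\xi_2$ equal $\xi_2+O(E_1)$. The term $\gamma_{12}\xi_2$ can therefore be removed from the equation for $\xi_1$:
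\[
(\p_t+\tilde\lambda_1\p_x+\gamma_{11})\Big(\xi_1+\frac{\gamma_{12}\lambda_2}{\lambda_1+\lambda_2}\bar\xi_2\Big)=O(E_1).
\]
The equation for $\xi_2$ is treated symmetrically. Integrating along the characteristics yields
\begin{gather*}
\fm{\xi_1(\cdot,L)}\ls e^{2\mu T_1}e_1\fm{\xi_1(\cdot,0)}+CE_1,\qquad
\fm{\xi_2(\cdot,0)}\ls e^{2\mu T_2}e_2\fm{\xi_2(\cdot,L)}+CE_1,\\
\fm y\ls C\big(\fm{\xi_1(\cdot,0)}+\fm{\xi_2(\cdot,L)}+E_1\big).
\end{gather*}
The relations \eqref{refl} hold up to $O(E)$, and $|\varrho|<1$. For small $\mu$ it follows that
\[
\fm{\xi_1(\cdot,L)}\ls\frac{e^{2\mu T_1}|c_0|e_1}{1-e^{2\mu(T_1+T_2)}|\varrho|}\fm{d_0}+CE_1,\qquad \fm y\ls C(\fm{d_0}+E_1).
\]
Insert \eqref{low} and take $\eta$, then $\ep_0$, small. The second inequality gives \eqref{iss}. The first then gives \eqref{gain}, since in that case $y_2(\cdot,L)=\xi_1(\cdot,L)+O(E)$.
\end{proof}

\subsection{Stability and disturbance rejection}

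\begin{theorem}\label{th1}
Assume (A). For every sufficiently small $\mu>0$ there are $\delta_0,C>0$ such that, for $C^1$ data with $\|D-D^*\|_1+|z(0)|_1+|\hat z(0)|_1\ls\delta_0$, the system \eqref{pde}--\eqref{ctrl} has a unique global $C^1$ solution, and
\begin{gather}
|z(t)|_1+|\hat z(t)|_1\ls Ce^{-\mu t}\big(|z(0)|_1+|\hat z(0)|_1\big)+C\fm{D-D^*}(t)+C\fm{D'}(t),\label{t1a}\\
|H(t,L)-H_L^*|\ls|z(t)-\hat z(t)|\ls Ce^{-\mu t}|z(0)-\hat z(0)|.\label{t1b}
\end{gather}
\end{theorem}

\begin{proof}
Let $y$ be the difference of two solutions of \eqref{ql} with $C^1$ norms $O(\ep)$. It solves the equation of Lemma \ref{lem1} with $\tilde A-A_0=O(\ep)$ in $C^1$ and $F=O(\ep|y|)$. Moreover $d_0$ and $d_L$ are the differences of the nonlinear boundary inputs, up to $O(\ep|y|)$. For small $\ep$, these errors are absorbed by \eqref{iss}. Thus Lemma \ref{lem1} applies to differences of small solutions as if $F=0$. Taking difference quotients in time, it applies to their time derivatives as well.

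Apply this to $\hat z$ and $\hat z_t$, which bounds the control and its derivative, and then to $z$ and $z_t$. The equation gives the $x$-derivatives. This proves \eqref{t1a} as long as the solution is small, hence for all time. Finally, $z$ and $\hat z$ satisfy \eqref{bc} with the same $D$ and $U$, so \eqref{iss} applied to $z-\hat z$ gives \eqref{t1b}.
\end{proof}

\section{Cascades of arbitrary length}

Iterating Theorem \ref{th1} gives a gain $C^n$ for data of size $C^{-n}$. Our main result removes this dependence on $n$.

\begin{theorem}\label{th2}
Assume that every pool in the finite list satisfies (A) and (S). There are an integer $m\gs1$ and constants $\delta_0,\mu,C>0$, depending only on the list, with the following property. For every $n$, every cascade of $n$ pools and all $C^m$ data such that
\[
\delta:=\|D-Q^*\|_m+\max_j\big(|z_j(0)|_m+|\hat z_j(0)|_m\big)\ls\delta_0,
\]
the solution is global and satisfies, for all $t\gs0$ and $1\ls j\ls n$,
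\begin{gather}
|z_j(t)|_1+|\hat z_j(t)|_1\ls C\delta,\label{t2a}\\
|H_j(t,L_j)-H_j^*(L_j)|\ls Ce^{-\mu t}|z_j(0)-\hat z_j(0)|.\label{t2b}
\end{gather}
If $z_j(0)=\hat z_j(0)$ for all $j$, the statement holds with $m=1$.
\end{theorem}

The proof occupies Sections \ref{s1}--\ref{s3}. Let $\iota>0$ be a small parameter, to be chosen last. We may suppose $\delta>0$. Put $\delta_0=\iota^2$ and $\ep=\delta/\iota$, so that $\ep\ls\iota$ and $\delta=\iota\ep$. We make the induction hypothesis
\begin{equation}\label{boot}
\|u_j\|_1\ls\ep\qquad(0\ls j\ls n),
\end{equation}
which holds for $n=0$. We shall improve it by an arbitrarily small factor, independent of $n$. Theorem \ref{th1} will then give it for $n+1$.

By Theorem \ref{th1} and \eqref{boot}, all the states are $O(\ep)$ in $C^1$. We extend each $u_j$ to a $C^1$ function on $\real$ which vanishes for $t\ls-1$ and is $O(\delta)$ in $C^1$ for $t\ls0$. Then \eqref{boot} holds on $\real$. We fix a $\sigma$ valid for all pools and a number $\theta<1$ larger than all the $\theta_\infty$. We fix $\mu\ls1/3$ so small that Section 4 applies with the rates $\mu$, $2\mu$ and $3\mu$. Unless a subscript indicates otherwise, the constants $c,C>0$ and those in $O(\cdot)$ depend only on the list.

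\subsection{The input-output behaviour of one pool}\label{s1}

\begin{lemma}\label{lem2}
There is $m$ such that, for small $\iota$, $|z_j(t)-\hat z_j(t)|_1\ls C\delta e^{-\mu t}$ for all $j\ls n$.
\end{lemma}

This is the only place where $m>1$ is used. If the initial states agree, then $z_j=\hat z_j$ and there is nothing to prove.

\begin{proof}
Let $\cX(t)$ be the largest of the norms $|\p_t^kz(t)|$, where $0\ls k\ls m$ and $z$ runs over the $2n$ states. Consider a product of at least two derivatives of $z$, of orders at most $m$ and of total order at most $m+1$. By the Gagliardo--Nirenberg inequalities, it is $O_m(|z|_1|z|_m)=O_m(\ep|z|_m)$. Since $A$ is invertible, \eqref{ql} allows us to exchange $x$- and $t$-derivatives. For small $\ep$, this gives $|z(t)|_m\ls C_m\cX(t)$ and $\cX(0)\ls C_m\delta$.

For the same reason, $y=\p_t^kz$ satisfies $y_t+A(x,z)y_x+B_0y=0$ and the linearized boundary conditions, up to errors $O_m(\ep\cX)$. For $k=m$, the equation is understood in integral form along the characteristics. The coefficients do not depend on $k$. Each incoming wave is a bounded combination of at most three outgoing waves and, in the first pool, of $u_0^{(k)}$. Integration along the characteristics over a small time $T_0$, shorter than all travel times, gives
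\[
\sup_{[t,t+T_0]}\cX\ls C(\cX(t)+\delta)+C_m\ep\sup_{[t,t+T_0]}\cX ,
\]
where $C$ and $T_0$ depend neither on $m$ nor on $n$. If $C_m\ep\ls1/2$, we obtain $\cX(t)\ls C_m\delta e^{\bar\mu t}$ with $\bar\mu$ independent of $m$. Interpolating with \eqref{t1b} at the rate $2\mu$,
\[
|z_j(t)-\hat z_j(t)|_1\ls C_m\delta\exp\big(-2\mu(1-1/m)t+\bar\mu t/m\big).
\]
It remains to fix $m$ large.
\end{proof}

Consider now one pool, with inflow $u=u_{j-1}$ and outflow $u^+=u_j$. By \eqref{iss} and the Riesz representation theorem, the outflow of its linearized controller, started from rest, is $\Gamma*u$ for a measure $\Gamma$ with $\int e^{3\mu a}|\Gamma|(da)<\infty$. This measure has Laplace transform $G$ and is supported in $[T_1,\infty)$. For $a\gs0$ set
\[
k_0(a)=\Gamma((a,\infty)),\qquad k_1(a)=-\int_a^\infty k_0 ,
\]
and let both kernels vanish for $a<0$. They are $O(e^{-3\mu a})$, and their Laplace transforms satisfy
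\begin{equation}\label{kern}
\hat k_0=\frac{1-G}s,\quad \hat k_1=\frac{\hat k_0-\tau}s,\quad \tau:=\int k_0=-G'(0),\quad \bar\tau:=\int k_1=-\frac{G''(0)}2 .
\end{equation}
The function $e^{sT_1}G(s)$ is bounded and holomorphic in the right half-plane. By (S) and the maximum principle, $|G(s)|\ls e^{-sT_1}$ for $s>0$. Hence $\tau\gs T_1>0$.

Let $v(t)=\int_0^Lh(t,x)\,dx$ be the excess volume of the pool, extended to $t<0$ by the mass balance $v'=u-u^+$. For a constant $p=O(\ep)$, let $z^p=(h^p,p)^T$ be the steady solution of \eqref{ql} with $h^p(L)=0$, and let $S(p)=\int_0^Lh^p\,dx$. We define
\[
X(t,p)=v(t)-S(p),\qquad \rho(t,p)=\fm{u-p}(t)+\fm{u'}(t),\qquad \cE=(\delta+|p|)e^{-\mu t_+}.
\]

\begin{lemma}\label{lem3}
For all $t\in\real$,
\begin{gather}
u^+=\Gamma*u+O(\ep^2+\delta),\qquad v=k_0*u+O(\ep^2+\delta),\label{io1}\\
\fm{(u^+)'}\ls\theta\fm{u'}+C\fm{Ju'}+C\delta e^{-\mu t_+}.\label{io2}
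\end{gather}
There is a $C^1$ function $Y(t,p)$ such that $X,Y,\p_tY=O(\ep)$ and $\p_pY=O(1)$ for $t\in\real$, and such that, for $t\gs1$,
\begin{gather}
X=S'(p)(u-p)+\p_tY+O(\rho^2+\cE),\qquad \p_pY=-\bar\tau+O(\ep),\label{io3}\\
X=k_0*(u-p)+O(\ep\rho+\cE),\qquad Y=k_1*(u-p)+O(\ep\rho+\cE).\label{io4}
\end{gather}
\end{lemma}

\begin{proof}
For $t\ls0$, all terms in \eqref{io1} and \eqref{io2} are $O(\delta)$. For $t\gs0$, Lemma \ref{lem2} allows us to replace $v$ and $u^+$ by the volume and the outflow of the controller. Then \eqref{io2} is \eqref{gain} applied to $\hat z_t$.

Let $y=\hat z-z^p$. Estimate \eqref{iss}, applied to $y$ and to $\hat z_t$, gives $|y(t)|_1\ls C(\rho+\cE)$. At a fixed time, $y$ solves the steady equations linearized at $z^p$, with right-hand side $-\hat z_t+O(|y|_1^2)$ and with $y_2(0)=u-p$, $y_1(L)=0$. This problem is triangular: one solves for $y_2$ from $x=0$, then for $y_1$ from $x=L$. With zero right-hand side its solution is $(u-p)\p_pz^p$. Hence there is a vector $\zeta^p(x)$, smooth in $(x,p)$, such that
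\begin{equation}\label{mult}
\int_0^Ly_1\,dx=S'(p)(u-p)+\int_0^L\zeta^p\cdot y_t\,dx+O(|y|_1^2).
\end{equation}
We set $Y=\int_0^L\zeta^p\cdot y\,dx$, multiplied by a smooth cut-off equal to $0$ for $t\ls0$ and to $1$ for $t\gs1$. This proves the first part of \eqref{io3} and the bounds on $\real$.

Let $y^\circ$ be the response of the linearized controller to $u$, from rest at $t=-1$. Let $z^\circ=\p_pz^p|_{p=0}$ be its steady state with unit flow. The volume of $y^\circ$ is $k_0*u$, and \eqref{mult} holds for $y^\circ$ with $p=0$ and no remainder. For an input which is eventually equal to $1$, the response tends to $z^\circ$. We deduce in turn
\[
S'(0)=\tau,\qquad \int_0^L\zeta^0\cdot y^\circ dx=k_1*u,\qquad \int_0^L\zeta^0\cdot z^\circ dx=\bar\tau .
\]
The last identity gives the second part of \eqref{io3}.

Finally, $y-(y^\circ-pz^\circ)$ solves \eqref{lin} with zero boundary inputs, a source $O(\ep|y|_1)$ and an initial value $O(\delta+|p|)$. By \eqref{iss}, it is $O(\ep\rho+\cE)$. This gives \eqref{io4} and, for $p=0$, \eqref{io1}.
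\end{proof}

\subsection{Smoothing along the cascade}

We introduce the cumulated flows $P_j(t)=\int_0^tu_j$. They satisfy
\begin{equation}\label{mass}
P_j(t)=P_{j-1}(t)-v_j(t)+v_j(0).
\end{equation}

\begin{lemma}\label{lem4}
Let $\eta>0$. If $\iota$ is small enough, depending on $\eta$, then for all $j\ls n$ and $t\in\real$,
\[
|u_j'(t)|\ls\eta\ep,\qquad |P_j(t)|\ls\eta\ep(1+t_+).
\]
\end{lemma}

\begin{proof}
Fix an integer $r$. Note that $Ju'=u-Ju$ and $\ep^2+\delta\ls2\iota\ep$. For $j<r$, \eqref{io1} gives $Ju_j'=O_r(\iota\ep)$. For $j\gs r$ it gives
\[
Ju_j'=\Psi*(u_{j-r}+u_{j-r}')+O_r(\iota\ep),\qquad \widehat\Psi(\omega)=\frac{\ii\omega}{(1+\ii\omega)^2}\prod_{k=j-r+1}^jG_k(\ii\omega).
\]
To estimate $\|\Psi\|_{L^1}$ we may translate $\Psi$, so as to replace each $G_k(\ii\omega)$ by $e^{\ii\omega\tau_k}G_k(\ii\omega)$. The derivative of this factor is $O(\min(|\omega|,1))$. By (S), we then have $\|\widehat\Psi\|_{L^2}=O(r^{-3/4})$ and $\|\widehat\Psi'\|_{L^2}=O(r^{-1/4})$. The Carlson--Beurling inequality $\|\Psi\|_{L^1}^2\ls C\|\widehat\Psi\|_{L^2}\|\widehat\Psi'\|_{L^2}$ gives $\|\Psi\|_{L^1}=O(r^{-1/2})$. So \eqref{io2} implies
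\[
\|u_j'\|_0\ls\theta\|u_{j-1}'\|_0+(Cr^{-1/2}+C_r\iota)\ep .
\]
Given $\eta'>0$, we choose $r$ and then $\iota\ls\eta'$, and obtain $\|u_j'\|_0\ls\eta'\ep$ for all $j$.

It follows from \eqref{io1} that $v_j=\tau_ju_{j-1}+O(\eta'\ep)$, and from \eqref{mass} that
\[
P_j(t)=P_{j-1}(t-\tau_j)+O(\eta'\ep).
\]
Iterate until the index is $0$ or the time is negative. This takes $O(1+t_+)$ steps, since the $\tau_j$ are bounded below, and the final term is $O(\delta(1+t_+))$. The lemma follows by taking $\eta'$ small.
\end{proof}

\subsection{A Lyapunov function in two time variables}\label{s3}

It remains to control the averages of $u_j$ over long intervals. This is the main step.

\begin{lemma}\label{lem5}
There is $M$, depending only on the list, such that for every $\eta\in(0,1]$, if $\iota$ is small enough,
\begin{equation}\label{mod}
|P_j(t_1)-P_j(t_2)|\ls\ep\big(\eta|t_1-t_2|+M|t_1-t_2|^{1/2}\big)\qquad(j\ls n,\ t_1,t_2\in\real).
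\end{equation}
\end{lemma}

\begin{proof}
We shall choose $\kappa\in(0,1/8]$ small, then $M\gs1/\kappa$ large, then $\iota\ls\kappa^2$ so small that Lemma \ref{lem4} holds and $|u_0|\ls\eta\ep$. The constants below do not depend on $\kappa$, $M$, $\eta$ or on the scale $\ell$.

Inequality \eqref{mod} is true for $j=0$. Assume it for all $j<j_*$, where $j_*\ls n$, and fix $t_1^*>t_2^*$. Let $\ell=t_1^*-t_2^*$. If $\ell\ls M^2$, then \eqref{mod} follows from \eqref{boot}, so we suppose $\ell\gs M^2$. We prove the upper bound for $P_{j_*}(t_1^*)-P_{j_*}(t_2^*)$. The lower bound follows by changing the signs of $u,v,p,S,X,Y$, which preserves Lemmas \ref{lem3} and \ref{lem4}.

\medskip\noindent\textit{Step 1. The weight.}
Fix two smooth functions $\Phi_0,\Phi_1$ on $\real$, with bounded first and second derivatives, such that
\begin{gather*}
\Phi_0(x)=x,\qquad \Phi_1(x)=1+\tfrac12(x-1)-\tfrac1{20}(x-1)^2\qquad\text{for }|x-1|\ls\tfrac12,\\
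\Phi_0(x)\gs|x|\ \text{ on }\real,\qquad \Phi_1(x)\gs|x|^{1/2}+c(1+|x|)\ \text{ for }|x-1|\gs\tfrac14 .
\end{gather*}
This is possible because $\Phi_1(x)-\sqrt x$ is strictly convex on $[\frac12,\frac32]$, with a double zero at $1$. Define
\begin{gather*}
\varphi(t)=\ep\big(\eta\ell\,\Phi_0(t/\ell)+M\sqrt\ell\,\Phi_1(t/\ell)\big),\qquad K=\kappa/\ep,\qquad \nu=\kappa M\ell^{-3/2},\\
w_j(t_1,t_2)=\frac{\exp\big(K[P_j(t_1)-P_j(t_2)-\varphi(t_1-t_2)]\big)}{\cosh\big((t_1-t_1^*)/\ell^2\big)} .
\end{gather*}
Our goal is to show that $w_{j_*}(t_1^*,t_2^*)\ls1$. The parameters satisfy $\ep,\,1/K,\,\nu\ls\kappa$ and $\ell^{-2}\ls\kappa\nu$.

Let $\Omega=\{|t_1-t_2-\ell|\ls\ell/4,\ t_2\gs\sqrt\ell\}$. For $j<j_*$ and outside $\Omega$, the exponent in $w_j$ is at most $-c\kappa M\sqrt\ell\,(1+|t_1-t_2|/\ell)$. If $|t_1-t_2-\ell|>\ell/4$, this follows from \eqref{mod}. Otherwise $t_2<\sqrt\ell$, and Lemma \ref{lem4} gives $|P_j(t_1)-P_j(t_2)|\ls\eta\ep(t_1-t_2)+4\ep\sqrt\ell$, which suffices since $M\gs8$. For $j=0$ the same bound on the exponent holds everywhere. As $\kappa M\gs1$,
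\begin{equation}\label{out}
\iint w_0+\iint_{\real^2\setminus\Omega}w_j\ls C\cN\quad(j<j_*),\qquad \cN:=\ell^3e^{-c\sqrt\ell}.
\end{equation}
Integrals without a domain are over $\real^2$.

\medskip\noindent\textit{Step 2. Notation and translations.}
Fix $j<j_*$, write $u=u_j$ and $w=w_j$, and use Lemma \ref{lem3} for pool $j+1$. We take
\[
p=\varphi'(t_1-t_2)=O(\ep),\qquad \psi=K\varphi''(t_1-t_2),
\]
so that $\psi=-\nu/10$ when $|t_1-t_2-\ell|\ls\ell/2$. For $i=1,2$, define on $\real^2$
\begin{gather*}
r_i=K(u(t_i)-p),\qquad X_i=KX(t_i,p),\qquad Y_i=KY(t_i,p),\\
b_i=K\fm{u'}(t_i),\qquad \bar\rho=K\rho(t_1,p)+K\rho(t_2,p).
\end{gather*}
These functions and $\psi$ are $O(\kappa)$ everywhere. In expressions such as $\fm{u-p}(t_i)$ and $k*(u-p)(t_i)$, the number $p$ is frozen at its value at $(t_1,t_2)$. By \eqref{mass},
\begin{equation}\label{dw}
w_{j+1}=w\,e^{X_2-X_1},\qquad \p_1w=(r_1+O(\kappa\nu))w,\qquad \p_2w=-r_2w .
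\end{equation}
All errors will be bounded by a multiple of
\[
\cR=\kappa\iint(\bar\rho^2+\nu)w+\cN .
\]
Every integrand below is $O(w)$. By \eqref{out}, pointwise estimates are therefore needed only on $\Omega$, where $t_1,t_2\gs\sqrt\ell$ and $K\cE=O(\kappa\nu)$. The exponential decay of $w$ justifies the integrations by parts.

Let a tilde denote evaluation at $(t_1-a_1,t_2-a_2)$, where $a_1,a_2\gs0$ and $a=a_1+a_2$. For small $\kappa$ we have, on $\Omega$,
\begin{equation}\label{shift}
\begin{gathered}
|\tilde w/w-1|+|w/\tilde w-1|\ls C\kappa e^{\mu a},\qquad K|u(t_i-a_i)-p|\ls e^{\mu a_i}\bar\rho,\\
K|\tilde p-p|\ls C\nu(1+a)^2 .
\end{gathered}
\end{equation}
The first two bounds hold everywhere, by \eqref{dw} and by the definition of $\rho$. The third follows from $\psi=-\nu/10$ if $a\ls\ell/4$, and from $\kappa\ls\nu\ell^{3/2}$ otherwise.

Put $f_i=r_i\sqrt w$, and let $*_i$ denote convolution in $t_i$. For a kernel $k=O(e^{-3\mu a})$ on $a\gs0$, \eqref{shift} gives
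\begin{equation}\label{conv}
K\,[k*(u-p)](t_i)\sqrt w=k*_if_i+O(\kappa\bar\rho+\nu)\sqrt w\qquad\text{on }\Omega .
\end{equation}
With $J_i$ the filter $J$ in the variable $t_i$, we set
\[
\cW_j=\iint w,\qquad \cB_j=\iint(b_1^2+b_2^2)w,\qquad \cD=\iint\big((J_1f_1)^2+(J_2f_2)^2\big).
\]

\medskip\noindent\textit{Step 3. The variation of $\cW_j$.}
By \eqref{io4}, $X_i=O(\bar\rho+\nu)$ on $\Omega$. Taylor's formula in \eqref{dw} gives
\[
\cW_{j+1}-\cW_j=\iint\Big(X_2-X_1+\tfrac12X_1^2+\tfrac12X_2^2-X_1X_2\Big)w+O(\cR).
\]
We treat the linear terms, the cross term and the squares in turn.

Since $K\p_1p=\psi=-K\p_2p$, formula \eqref{io3} gives on $\Omega$, up to $O(\kappa\bar\rho^2+\kappa\nu)$,
\[
X_1=S'(p)r_1+\p_1Y_1+\bar\tau\psi,\qquad X_2=S'(p)r_2+\p_2Y_2-\bar\tau\psi .
\]
We integrate by parts using \eqref{dw}. The integrals $\iint S'(p)r_iw$ are $O(\cR)$, because $\p_iS'(p)=O(|\psi|/K)$, which is $O(\kappa\nu)$ on $\Omega$. This disposes of the nonlinear transport, with no convexity assumption on $S$. We are left with
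\begin{equation}\label{linear}
\iint(X_2-X_1)w=\iint(r_1Y_1+r_2Y_2-2\bar\tau\psi)w+O(\cR).
\end{equation}

For the cross term, \eqref{io4} and \eqref{shift} give on $\Omega$
\[
X_1X_2w=\int_0^\infty\!\!\int_0^\infty k_0(a_1)k_0(a_2)\,\tilde r_1\tilde r_2\tilde w\,da_1da_2+O(\kappa\bar\rho^2+\kappa\nu)w .
\]
Since $r_2w=-\p_2w$ and $\p_2r_1=\psi$, it follows that
\begin{equation}\label{cross}
\iint X_1X_2w=\tau^2\iint r_1r_2w+O(\cR)=\tau^2\iint\psi w+O(\cR).
\end{equation}

For the remaining terms, \eqref{io4} and \eqref{conv} give
\[
\iint\big(r_iY_i+\tfrac12X_i^2\big)w=\iint\Big(f_i\,(k_1*_if_i)+\tfrac12(k_0*_if_i)^2\Big)+O(\cR).
\]
By \eqref{kern} and (S), the Fourier symbol of this quadratic form is
\[
\operatorname{Re}\hat k_1(\ii\omega)+\tfrac12|\hat k_0(\ii\omega)|^2=\frac{|G(\ii\omega)|^2-1}{2\omega^2}\ls-\frac{\sigma}{2(1+\omega^2)} .
\]
By Plancherel's theorem, the sum of the two forms is at most $-\sigma\cD/2$. The total coefficient of $\iint\psi w$ coming from \eqref{linear} and \eqref{cross} is $-2\bar\tau-\tau^2=G''(0)-G'(0)^2\gs\sigma$. Therefore
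\begin{equation}\label{W}
\cW_{j+1}\ls\Big(1-\frac{\sigma\nu}{10}\Big)\cW_j-\frac\sigma2\cD+C\cR .
\end{equation}

\medskip\noindent\textit{Step 4. The variation of $\cB_j$.}
Let $F$ be bounded in $C^1(\real)$ and let $0<d\ls1$. Integrating $F=(JF)'+JF$ against a smooth bump of unit mass supported in $[t-d,t]$ gives $|F(t)|\ls Cd\fm{F'}(t)+C_d\|JF\|_{L^2(t-1,t)}$. Hence
\[
\fm F^2(t)\ls Cd^2\fm{F'}^2(t)+C_d\int_0^\infty e^{-2\mu a}|JF(t-a)|^2da .
\]
Apply this at $t=t_i$ to $F=K(u-p)$, with $p$ frozen. Let $\chi_i=K(Ju(t_i)-p)$, viewed as a function on $\real^2$. For a translation by $a$ in the variable $t_i$, \eqref{shift} gives $JF(t_i-a)=\tilde\chi_i+O(\nu(1+a)^2)$ on $\Omega$, and $w\ls Ce^{\mu a}\tilde w$. Also, \eqref{conv} with $k=e^{-a}$ gives $\iint\chi_i^2w\ls2\cD+C\cR$. We obtain
\begin{equation}\label{A}
\cA:=\sum_{i=1}^2\iint K^2\fm{u-p}^2(t_i)\,w\ls Cd^2\cB_j+C_d(\cD+\cR).
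\end{equation}

Since $Ju'=(u-p)-J(u-p)$, we have $\fm{Ju'}\ls C\fm{u-p}$. We square \eqref{io2}, using $(\theta x+y)^2\ls\theta x^2+y^2/(1-\theta)$, and multiply by $K^2w_{j+1}\ls K^2(1+C\kappa)w$. This gives $\cB_{j+1}\ls\theta\cB_j+C\cA+C\cR$. We now fix $d$ small, independently of $\kappa$. For some constant $C_1>0$,
\begin{equation}\label{B}
\cB_{j+1}\ls\frac{1+\theta}2\cB_j+C_1\cD+C\cR .
\end{equation}

\medskip\noindent\textit{Step 5. Conclusion.}
We have $\iint\bar\rho^2w\ls4(\cA+\cB_j)$. For small $\kappa$, \eqref{A} therefore implies
\[
\cR\ls C\kappa(\cB_j+\cD+\nu\cW_j)+C\cN .
\]
Consider the Lyapunov function $\mathbf V_j=\cW_j+\sigma\cB_j/(4C_1)$. We combine \eqref{W} and \eqref{B}, and fix $\kappa$ so small that the negative terms absorb the part of $\cR$ proportional to $\kappa$. Then
\[
\mathbf V_{j+1}\ls(1-c\nu)\mathbf V_j+C\cN\qquad(0\ls j<j_*).
\]
By \eqref{out}, $\mathbf V_0\ls C\cN$, so $\mathbf V_{j_*}\ls C\cN/\nu$. The gradient of $\ln w_{j_*}$ is bounded, by \eqref{boot}. Hence
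\[
w_{j_*}(t_1^*,t_2^*)\ls C\cW_{j_*}\ls C\ell^{9/2}e^{-c\sqrt\ell}.
\]
For $M$ large, this is at most $1$ for every $\ell\gs M^2$. The induction on $j_*$ is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
By Lemmas \ref{lem4} and \ref{lem5}, for every $\ell>0$,
\[
|u_n(t)|\ls\frac{|P_n(t+\ell)-P_n(t)|}{\ell}+\ell\|u_n'\|_0\ls\ep\big(\eta+M\ell^{-1/2}+\eta\ell\big).
\]
Theorem \ref{th1}, applied to pool $n+1$, then gives
\[
\|u_{n+1}\|_1\ls C\ep\big(\eta+M\ell^{-1/2}+\eta\ell+\iota\big).
\]
Choose $\ell$, then $\eta$, then $\iota$, so that the right-hand side is at most $\ep$. None of these choices depends on $n$. Thus \eqref{boot} holds for every $n$, with $\ep=\delta/\iota$. Theorem \ref{th1}, applied to each pool, gives global existence, \eqref{t2a} and \eqref{t2b}.
\end{proof}

\subsection{Necessity of the frequency condition}

The next result does not depend on the way in which the gates are operated. It applies to feedback laws and to non-causal laws as well.

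\begin{theorem}\label{th3}
Consider cascades of identical pools, initially at the steady state. Assume (A) and $|G(\ii\omega_0)|>1$ for some $\omega_0\in\real$. Then, for any $m\gs1$ and $\delta_0,C>0$, there are $n$ and a smooth disturbance with $0<\delta:=\|u_0\|_m\ls\delta_0$ for which no $C^1$ solution satisfies both $H_j(t,L)=H_L^*$ and $|z_j(t)|_1\ls C\delta$ for all $j\ls n$ and $t\gs0$.
\end{theorem}

\begin{proof}
Let $\bar u$ be smooth, equal to $0$ for $t\ls1$ and to $\cos\omega_0t$ for $t\gs2$. Take $u_0=\delta\bar u/\|\bar u\|_m$. If the levels are exactly regulated, each pool solves the equations of its controller. The comparison with the linearized controller in Lemma \ref{lem3} uses only (A), and here there is no initial error. For fixed $n$ and $\delta\to0$, it gives $u_n=\Gamma^{*n}*u_0+O_n(\delta^2)$. Moreover
\[
\limsup_{t\to\infty}|\Gamma^{*n}*u_0(t)|=|G(\ii\omega_0)|^n\,\delta/\|\bar u\|_m .
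\]
Choosing $n$ large and then $\delta$ small contradicts $|u_n|\ls C\delta$.
\end{proof}

\section{Application to navigable rivers}

We return to the model of \cite[Section 5]{BCH}, a horizontal rectangular pool with friction and an overshot gate:
\begin{equation}\label{sv}
\begin{gathered}
H_t+Q_x=0,\qquad Q_t+\Big(\frac{Q^2}H+\mathrm g\frac{H^2}2\Big)_x+c_f\frac{Q^2}{H^2}=0,\\
Q(t,0)=D(t),\qquad Q(t,L)=c_g\big(H(t,L)-U(t)\big)^{3/2}.
\end{gathered}
\end{equation}
We assume $c_f,c_g,Q^*>0$ and a steady gate elevation $U^*>0$. The downstream Froude number and the friction number are
\[
\Fr=\frac{Q^*}{\sqrt{\mathrm gH_L^{*3}}},\qquad R=\frac{2c_f\,\Fr L}{H_L^*},
\]
and the steady state is subcritical when $\Fr<1$.

\begin{theorem}\label{th4}
If $\Fr<1$, the pool \eqref{sv} satisfies (A), so that Theorem \ref{th1} applies. Moreover, for every compact set $I\subset(0,\infty)\setminus\{\sqrt6\}$ there is $\Fr_0>0$ such that, for $R\in I$ and $0<\Fr<\Fr_0$:
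\begin{itemize}
\item if $R>\sqrt6$, then (S) holds, and Theorem \ref{th2} applies to cascades of such pools;
\item if $R<\sqrt6$, then $|G|>1$ at low frequencies, and Theorem \ref{th3} applies.
\end{itemize}
\end{theorem}

\begin{proof}
It is shown in \cite[Section 5]{BCH} that the Lyapunov conditions of that paper hold for \eqref{sv} if $2\beta_L>Q^*/H_L^*$, where $\beta_L=\frac32(c_g^2Q^*)^{1/3}$. Since $\beta_L=\frac32Q^*/(H_L^*-U^*)$, this is the case when $U^*>0$. So (A) holds.

We measure $x$, $H$ and $t$ in the units $L$, $H_L^*$ and $L/\sqrt{\mathrm gH_L^*}$, which does not affect the validity of (S). The steady state solves $(H^{*3}-\Fr^2)H^*_x=-R\Fr/2$ with $H^*(1)=1$. The linearized momentum equation is
\[
q_t+\Big(\Big(H^*-\frac{\Fr^2}{H^{*2}}\Big)h+\frac{2\Fr}{H^*}q\Big)_x-\frac{R\Fr}{H^{*3}}h+\frac R{H^{*2}}q=0 .
\]
Its coefficients are smooth in $(x,\Fr,R)$ up to $\Fr=0$, where we recover the example of Section \ref{example}. The function $1/G$ is obtained by solving a linear ordinary differential equation from $x=1$. It is thus entire in $s$ and smooth in the parameters. As $G(0)=1$, the function $(1-|G(\ii\omega)|^2)/\omega^2$ is continuous in $(\omega,\Fr,R)$, including at $\omega=0$ and at $\Fr=0$.

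If $R<\sqrt6$, this function is negative at $\omega=0$ for small $\Fr$. If $R>\sqrt6$, then $\theta_\infty\to1/\sinh(R/2)<1$ as $\Fr\to0$, and the remainder in \eqref{hf} is uniform in the parameters. Hence $|G(\ii\omega)|\ls1-c$ outside a fixed bounded interval of frequencies. On that interval, the function above is positive for $\Fr=0$ by Section \ref{example}, and so for small $\Fr$. By compactness, these bounds are uniform for $R\in I$.
\end{proof}

The simulations in \cite[Section 6]{BCH} have $\Fr\approx0.057$ in the first pool. With $c_f=0.008$, that is $R\approx0.91$, they show amplified oscillations. The amplification disappears when the friction in the controller is raised to $0.024$, that is $R\approx2.74$. These two values lie on either side of $\sqrt6\approx2.45$. This agreement is only an illustration: we have not computed $\Fr_0$, and our theorems assume the same friction in the pool and in the controller.

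\section{Conclusions}

Under the linear stability assumption (A), the ideal feedforward controller rejects small $C^1$ disturbances in the nonlinear system. Under the additional condition (S), and for small smooth data, the estimates hold in the sup norm uniformly over all cascades built from a finite list of pools. When $|G|$ exceeds $1$ at some frequency, exact level regulation is incompatible with such estimates.

The limit case, in which $|G|\ls1$ but (S) fails, is not settled here. Neither is the smallest regularity $m$ needed when the pools and their controllers start from different states. Disturbances of large amplitude, which may steepen into bores along the cascade, are also outside the scope of these results.

\end{document}
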